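# Limits on Learning Differential Graphs From Multi-Attribute Data With Sub-Gaussian Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider how accurately the difference of two precision matrices can be estimated from $n$ samples on $p$ nodes with $m$ attributes each. The difference has $s$ nonzero blocks, each coordinate of the data is sub-Gaussian, and the largest covariance eigenvalues are unrestricted. Known error bounds for penalized D-trace estimators in this setting grow polynomially with $s$, even for a single edge. We show that such growth is unavoidable and we find its exponent. Under irrepresentability and for large enough $n$, the minimax blockwise error is $\sqrt{sm(m+\ln p)/n}$, up to powers of $\ln(ms)$. The lower bound holds for differential graphs of degree one in which all edges but one are known. The upper bound is attained by the group lasso D-trace estimator, whose known dependence on $s$ we reduce from $s^2$ to $s^{1/2}$. In Frobenius norm we reduce the dependence from $s^{3/2}$ to $s$, and a Gaussian example shows that no tuning of this estimator does better.

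## I. Introduction

A differential graph records where the precision matrices of two populations disagree. In the multi-attribute (MA) model, two zero-mean vectors $x,y\in\mathbb R^{mp}$ are each divided into $p$ nodes of $m$ attributes. Their covariances are $\Sigma_x=\Omega_x^{-1}$ and $\Sigma_y=\Omega_y^{-1}$. Nodes $k$ and $\ell$ are joined when the $(k,\ell)$th $m\times m$ block of $\Delta^*=\Omega_y-\Omega_x$ is nonzero. At most $s$ blocks are nonzero, while $\Omega_x$ and $\Omega_y$ may be dense.

Tugnait [1] estimates $\Delta^*$ by minimizing a D-trace loss with a group lasso penalty. For fixed $m$ and under an irrepresentability condition, [1, Theorem 1] bounds the error of every block by $O(s^2\sqrt{\ln p/n})$. The factor $s^2$ becomes $s$ if the covariances have bounded absolute row sums. Without irrepresentability, [1, Theorem 2] bounds the Frobenius error by $O(s^{3/2}\sqrt{\ln p/n})$. By [1, Remark 2 and Lemma 1], both results require only that each coordinate be sub-Gaussian.

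In the first bound, the error at one edge grows with the number of changes in the entire graph. One might expect a better proof, or a better estimator, to replace $s$ by the maximum degree. This paper shows that this is impossible and determines the correct power of $s$.

### A. Related Work

Direct estimators of $\Delta^*$ for $m=1$ are studied in [2]–[4], and MA graphs of one population in [5]. The proofs in [1] use the primal-dual witness method of [6] and the framework of [7]. Later work treats non-convex penalties [8] and de-biased D-trace inference for time series [9].

The closest optimality results bound the total size of $\Delta^*$. Zhao, Ma and Kolar [10] assume, as we do, sub-Gaussian coordinates, bounded variances and bounded precision matrices. Their Frobenius bound for the D-trace estimator has order $M_1\sqrt{s\ln p/n}$, where $M_1$ bounds $\sum_{ij}|\Delta^*_{ij}|$. They give a minimax rate when this norm is bounded by a constant. For $s$ changes of constant size, their bound again has order $s^{3/2}$. Cai and Zhang [11, Theorem 4.1] obtain the Frobenius rate $\sqrt{s\ln p/n}$ for Gaussian data when $\|\Delta^*\|_F$ and both ends of the spectrum are bounded. Lower bounds for detecting structural changes in Gaussian and Ising models appear in [12], [13]. We know of no earlier lower bound on the error at one edge that grows polynomially with $s$ under the assumptions of [1].

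The distinction between coordinatewise and joint tail conditions is emphasized in [14]. Hiding a perturbation in a rare event is a standard device for heavy-tailed lower bounds; see, e.g., [15]. Here such a perturbation makes a dense change to a precision matrix. The difficulty is to cancel these changes between the two populations, so that $\Delta^*$ stays exactly sparse and irrepresentability is preserved.

### B. Our Contributions

Our main result, Theorem 1, is a lower bound for all estimators. It rests on a chain of factors with geometrically increasing variances, along which the perturbations of the two populations telescope to a single edge. Theorem 2 is a matching upper bound for the estimator of [1]. Theorem 3 shows that our Frobenius bound for that estimator has the right exponent already for Gaussian data.

The table gives the factor multiplying $\sqrt{\ln p/n}$ for fixed $m$, omitting powers of $\ln s$.

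| Error | Bound in [1] | Our upper bound | Our lower bound |
|---|---|---|---|
| Blockwise | $s^2$ | $s^{1/2}$ | $s^{1/2}$ for all estimators |
| Blockwise, bounded row sums | $s$ | $1$ | not needed for the exponent |
| Frobenius | $s^{3/2}$ | $s$ | $s$ for the estimator of [1]; $s^{3/4}$ for all estimators |

### C. Outline and Notation

Sec. II gives the model, Sec. III the theorems, and Sec. IV the examples behind the lower bounds. Theorems 1, 2 and 3 are proved in Appendices A, B and C.

The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\langle A,A'\rangle=\mathrm{tr}(A^\top A')$. The subvector of $x$ at node $k$ is $x^{(k)}$, and $A^{(k\ell)}$ is an $m\times m$ block of $A$. Sets of nodes may replace $k$ and $\ell$. As in [1], [5],
$$\|\mathcal C(A)\|_\infty=\max_{k,\ell}\|A^{(k\ell)}\|_F,\qquad \|\mathcal C(A)\|_1=\sum_{k,\ell}\|A^{(k\ell)}\|_F .$$
A linear map $G$ on such matrices has $m^2\times m^2$ blocks $G_{e,f}$ indexed by ordered pairs of nodes. Put $\|G\|_\star=\max_e\sum_f\|G_{e,f}\|$. This norm is submultiplicative, and $\|\mathcal C(GA)\|_\infty\le\|G\|_\star\|\mathcal C(A)\|_\infty$.

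We write KL for Kullback-Leibler divergence and $\|\cdot\|_{\psi_1},\|\cdot\|_{\psi_2}$ for the usual Orlicz norms. The subscript $u$ stands for either $x$ or $y$. Constants $c,C>0$ may change between occurrences. They are universal, except in Theorem 2 and Appendix B, where they depend on the parameter $B$ below.

## II. System Model and Penalized D-Trace Loss

We observe $n_x$ i.i.d. copies of $x$ and, independently, $n_y$ i.i.d. copies of $y$. Let $n=\min(n_x,n_y)$, and let $\hat\Sigma_x,\hat\Sigma_y$ be the sample second moment matrices. The estimator $\hat\Delta$ of [1] minimizes
$$L_\lambda(\Delta)=\tfrac12\mathrm{tr}(\hat\Sigma_x\Delta\hat\Sigma_y\Delta^\top)-\mathrm{tr}\big(\Delta(\hat\Sigma_x-\hat\Sigma_y)\big)+\lambda\|\mathcal C(\Delta)\|_1 .\tag{1}$$
The estimated edges are the nonzero blocks of $(\hat\Delta+\hat\Delta^\top)/2$.

Let $S$ be the set of ordered pairs $(k,\ell)$ with $\Delta^{*(k\ell)}\ne0$. Define $\Gamma V=\Sigma_xV\Sigma_y$ and $\hat\Gamma V=\hat\Sigma_xV\hat\Sigma_y$, so that $\Gamma_{(i,j),(k,\ell)}=\Sigma_y^{(j\ell)}\otimes\Sigma_x^{(ik)}$. Our assumptions involve parameters $B\ge1$, $\Lambda\in[1,\infty]$, $s\ge1$, $\kappa>0$ and $\alpha\in(0,1)$.

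- **(A1)** Every coordinate $\xi$ of $x$ or $y$ satisfies $\mathbb Ee^{t\xi}\le e^{Bt^2/2}$ for all real $t$.
- **(A2)** $B^{-1}I\preceq\Sigma_u\preceq\Lambda I$, and $\|\Sigma_u^{(kk)}\|\le B$ for all $k$.
- **(A3)** $|S|\le s$.
- **(A4)** $\|\Gamma_{S,S}^{-1}\|_\star\le\kappa$ and $\|\Gamma_{S^c,S}\Gamma_{S,S}^{-1}\|_\star\le1-\alpha$.

Throughout,
$$\nu=\min\{s,\Lambda\}.$$
The general setting of [1] is $\Lambda=\infty$, so $\nu=s$. If the row sum parameter $M_\Sigma$ of [1] is bounded, one may take $\Lambda=\max(1,M_\Sigma)$.

The lower eigenvalue bound in (A2) corresponds to that in [1, Theorem 2], and we impose it for both losses. For fixed $m$, the bound on $\Sigma_u^{(kk)}$ amounts to bounded variances. Condition (A4) is the irrepresentability condition of [1], with spectral norms of blocks in place of Frobenius norms. The two agree for $m=1$, and Remark 2 treats the original version for other $m$.

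## III. Theoretical Analysis

We begin with the bounds that hold for every estimator.

**Theorem 1.** There are universal constants $c>0$ and $\nu_0\ge32$ with the following property. Let $n_x=n_y=n\ge1$, $m\ge1$, $p\ge s$, $\nu\ge\nu_0$ and $0<\delta\le1/16$. There is a family $\mathcal F$ of models satisfying (A1)–(A4) with $B=8$, $\kappa=2$ and $\alpha=1/2$. Every differential graph in $\mathcal F$ is a matching, and the matrices $\Delta^*$ agree except on one fixed edge. Moreover:

(i) For every estimator $\check\Delta$, under some model in $\mathcal F$, with probability at least $\delta$,
$$\|\mathcal C(\check\Delta-\Delta^*)\|_\infty\ge\frac{c}{\ln^2\nu}\min\Big\{1,\sqrt{\frac{\nu m(m+\ln(1/\delta))}{n}}\Big\}.\tag{2}$$

(ii) There are two models in $\mathcal F$ in which every nonzero block of $\Delta^*$ has Frobenius norm at least
$$\frac{c}{\ln^2\nu}\min\Big\{1,\sqrt{\frac{\nu m\ln(1/\delta)}{n}}\Big\},\tag{3}$$
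such that every graph estimator errs with probability at least $\delta$ under one of them.

(iii) Suppose $\nu'=\min\{\sqrt s,\Lambda\}\ge\nu_0$. For every estimator $\check\Delta$, under some model satisfying (A1)–(A3) with $B=8$, with probability at least $1/2$,
$$\|\check\Delta-\Delta^*\|_F\ge\frac{c}{\ln^2\nu'}\min\Big\{1,\,m\sqrt{\frac{s\nu'}{n}}\Big\}.\quad\bullet\tag{4}$$

We next bound the error of the estimator (1). For $p\ge2$ and $\tau>2$, put
$$\epsilon=\sqrt{\frac{m(m+\tau\ln p)\ln(ems)}{n}} .\tag{5}$$

**Theorem 2.** Assume (A1)–(A3). There are $c_1,C_1>0$, depending only on $B$, such that if $s\epsilon\le c_1$, the following hold with probability at least $1-p^{2-\tau}$.

(i) If $\lambda\ge2C_1\sqrt\nu\,\epsilon$, then (1) has a minimizer, and every minimizer satisfies $\|\hat\Delta-\Delta^*\|_F\le6B^2\sqrt s\,\lambda$.

(ii) Suppose also that (A4) holds, $s\epsilon\le c_1\alpha/\kappa$ and $\lambda\ge8C_1\sqrt\nu\,\epsilon/\alpha$. Then the minimizer is unique, $\hat\Delta_{S^c}=0$, and $\|\mathcal C(\hat\Delta-\Delta^*)\|_\infty\le2\kappa\lambda$. The graph is recovered exactly if every nonzero block of $\Delta^*$ has Frobenius norm greater than $2\kappa\lambda$. $\quad\bullet$

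Let $\mathcal R$ be the infimum of all $R$ for which some estimator satisfies $\mathbb P(\|\mathcal C(\check\Delta-\Delta^*)\|_\infty>R)\le1/p$ under every model obeying (A1)–(A4) with $(B,\kappa,\alpha)=(8,2,1/2)$. Taking $\delta=2/p$ in Theorem 1 and $\tau=3$ in Theorem 2 gives the minimax rate.

**Corollary 1.** If $p\ge s$, $\nu\ge\nu_0$ and $n_x=n_y=n\ge Cs^2m(m+\ln p)\ln(ems)$, then
$$\frac{c}{\ln^2\nu}\sqrt{\frac{\nu m(m+\ln p)}{n}}\;\le\;\mathcal R\;\le\;C\sqrt{\ln(ems)}\,\sqrt{\frac{\nu m(m+\ln p)}{n}} .\tag{6}$$
The upper bound is attained by the estimator (1). $\quad\bullet$

For $\Lambda=\infty$, Theorem 2(i) gives a Frobenius error of order $s\epsilon$. This power of $s$ cannot be lowered, even if $\lambda$ is chosen with knowledge of $\Delta^*$. Write $\hat\Delta_\lambda$ for the minimizer of (1).

**Theorem 3.** There are universal constants $c,s_0>0$ with the following property. Let $m\ge1$, let $s\ge s_0$ be a multiple of 4, and let $p\ge s^3$. There is a Gaussian model satisfying (A1)–(A4) with $(B,\kappa,\alpha,\Lambda)=(8,2,1/2,\infty)$ such that, for $n_x=n_y=n$,
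$$\liminf_{n\to\infty}\ \mathbb P\Big(\inf_{\lambda>0}\|\hat\Delta_\lambda-\Delta^*\|_F\ge c\,s\sqrt{\frac{m^2+\ln p}{n}}\Big)\ge0.9 .\quad\bullet\tag{7}$$

**Remark 1: Sample Size.** Take $\Lambda=\infty$. By Theorem 1(ii), recovering all degree-one graphs with edge strengths at least $c/\ln^2s$, with error probability below $\delta$, requires $n>sm\ln(1/\delta)$. Thus no sample size bound depending only on $m$, the degree and $\ln p$ is available at polylogarithmic scale. The term $\ln p$ in the lower bound (6) comes from requiring a failure probability polynomially small in $p$, as [1] does. $\square$

**Remark 2: The Conditions of [1].** For each fixed $m$, parts (i) and (ii) of Theorem 1 also hold under the Frobenius version of (A4) used in [1], with $c$ and $\nu_0$ depending on $m$. Take $\gamma=1/(100m)$ in Sec. IV-A. An $m^2\times m^2$ matrix $G$ satisfies $\|G\|_F\le m\|G\|$, so Lemma 3 gives $\alpha\ge0.9$ and $\kappa_\Gamma\le2m$ in the notation of [1]. $\square$

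**Remark 3: Source of the Factor $\sqrt s$.** The lower bound uses both large eigenvalues and non-Gaussian joint tails. For bounded $\Lambda$, Theorem 2(ii) has no polynomial factor in $s$. Now let the data be Gaussian, with $m$ fixed, $\Lambda=\infty$, $p=s$ and $n\ge Cmp$. The inverse of a $2\times2$ principal submatrix of $(n\hat\Sigma_u)^{-1}$ is Wishart with $n-mp+2$ degrees of freedom. Its scale is the inverse of the corresponding submatrix of $\Omega_u$ [16, Theorem 3.2.11]. By Bernstein's inequality and a union bound, $\frac{n-mp+2}{n}(\hat\Sigma_y^{-1}-\hat\Sigma_x^{-1})$ has entrywise error $O(\sqrt{\ln p/n})$. Theorem 1 allows $p=s$. Hence the extension in [1, Remark 2], which changes only a constant in the bounds of [1], changes the minimax error by a factor $s^{1/2-o(1)}$. $\square$

## IV. Least Favorable Examples

### A. A Chain of Factors That Hides One Edge

We attach $r\approx\log_4\nu$ groups of auxiliary nodes to each endpoint of the unknown edge. The normalized sum over group $h$ acts as a factor. Its variance has order $4^h$ in one population and order one in the other, and the roles alternate with $h$. Each factor is spread over about $4^r$ nodes. Its innovation can therefore be confined to an event of probability $4^{h-r}$ without making any coordinate large. We perturb the correlations of neighboring innovations so that their effects on $\Delta^*$ cancel everywhere except at the unknown edge. Constants are not optimized.

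*1) The factors.* Fix $0<\gamma\le1/100$ and an odd integer $r\ge1$. Let $N$ be the smallest even integer with $N\ge4^r\gamma^{-4}$. For $1\le h\le r$, set
$$(v_{x,h},v_{y,h})=\begin{cases}(4^h/\gamma,\ 1/\gamma),&h\text{ odd},\\(1/\gamma,\ 4^h/\gamma),&h\text{ even},\end{cases}\qquad\beta_h=\frac{\gamma^2}{2^h\sqrt r},\qquad\mu_{u,h}=\beta_hv_{u,h}.\tag{8}$$
Since $\sum_h\beta_h^2v_{u,h}\le\gamma^3$, the number $v_{u,0}=(1-\sum_h\beta_h^2v_{u,h})^{-1}$ lies in $[1,1+2\gamma^3]$. Define a symmetric matrix $W_u$, acting on $z=(z_0,\dots,z_r)^\top$, by
$$z^\top W_uz=z_0^2-2z_0\sum_{h=1}^r\beta_hz_h+\sum_{h=1}^r\frac{z_h^2}{v_{u,h}}=\frac{z_0^2}{v_{u,0}}+\sum_{h=1}^r\frac{(z_h-\mu_{u,h}z_0)^2}{v_{u,h}} .\tag{9}$$
Let $\Phi_u$ be the matrix of the map $g\mapsto z$ given by $z_0=\sqrt{v_{u,0}}\,g_0$ and $z_h=\mu_{u,h}z_0+\sqrt{v_{u,h}}\,g_h$. Then $\Phi_u^\top W_u\Phi_u=I$.

*2) The perturbation.* Put $d_h=\mu_{x,h}-\mu_{y,h}$, and define the linear forms $f_{u,h}=(z_h-\mu_{u,h}z_0)/d_h$. Define symmetric matrices $P_x,P_y$ through
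$$Q_u=f_{u,1}^2+2\sum_{h=1}^{r-1}(-1)^hf_{u,h}f_{u,h+1},\qquad z^\top P_xz=-Q_x,\qquad z^\top P_yz=2z_0f_{y,r}-Q_y.\tag{10}$$
Let $T_u=\Phi_u^\top P_u\Phi_u$. Let $D$ be diagonal with $D_{00}=1$ and $D_{hh}=2^{h-r}$ for $h\ge1$.

*3) The nodes.* A *template* has one root and $r$ levels of $N$ vertices each. The vertices within each level are paired. Let $U\in\mathbb R^{(1+rN)\times(r+1)}$ have as column $0$ the indicator $e_\circ$ of the root, and as column $h$ the indicator of level $h$ divided by $\sqrt N$. Put $\Pi=I-UU^\top$.

Let $H$ be the symmetric matrix with entry $1/v_{y,h}-1/v_{x,h}$ at each pair of level $h$, and zero elsewhere. Its nonzero entries have modulus in $[3\gamma/4,\gamma]$, and $\|H\|\le\gamma$. We have $HU=U(W_y-W_x)$, so $H$ commutes with $\Pi$. Set $H_x=0$ and $H_y=H$.

Take $q$ copies of the template, and give each vertex $m$ attributes. The resulting node set $K$ carries the space $\mathbb R^{1+rN}\otimes\mathbb R^q\otimes\mathbb R^m$. All nodes outside $K$ are independent $\mathcal N(0,I_m)$ vectors in both populations.

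*4) The distributions.* Let $b=m^{-1/2}(1,\dots,1)^\top\in\mathbb R^m$ and $\theta_0=\gamma^5/(7r^{3/2})$. Call $(\rho,\Theta)$ *admissible* if $\Theta\in\mathbb R^{qm\times qm}$ is symmetric, $\|\Theta\|_F\le\theta_0$, and one of the following holds:

- $\rho=1$;
- $\rho=1/m$, and every $m\times m$ block of $\Theta$ is a multiple of $bb^\top$.

Put $D_\rho=I_m-(1-\sqrt\rho)bb^\top$ and $\bar D=D\otimes I_q\otimes D_\rho$. Fix an orthonormal eigenbasis of $\bar D$ that does not depend on $\Theta$, and write the eigenvalues as $\sqrt{\pi_j}$. Then $\rho4^{1-r}\le\pi_j\le1$. In this basis define
$$R_u=(I+T_u\otimes\Theta)^{-1}-I,\qquad[\tilde R_u]_{ij}=[R_u]_{ij}\sqrt{\frac{\max(\pi_i,\pi_j)}{\min(\pi_i,\pi_j)}} .\tag{11}$$
Draw independently $\zeta$ uniform on $(0,1)$, $w\sim\mathcal N(0,I+\tilde R_u)$, and $\xi\sim\mathcal N\big(0,((I+H_u)^{-1}\Pi)\otimes I_{qm}\big)$. One observation on $K$ from population $u$ is
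$$(U\Phi_u\otimes I_{qm})\,g+\xi,\qquad\text{where } g_j=\pi_j^{-1/2}\,\mathbf 1\{\zeta\le\pi_j\}\,w_j .\tag{12}$$
This is a mixture of $O(r)$ zero-mean, possibly singular, Gaussian distributions. Lemma 2 shows that it is well defined and that
$$\Delta^*=H\otimes I_{qm}+e_\circ e_\circ^\top\otimes\Theta\quad\text{on }K\times K.\tag{13}$$
Thus $\Theta$ is exactly the part of $\Delta^*$ between the roots.

### B. A Gaussian Example With One Common Factor

Let $\gamma=1/100$ and $s_1=s/2$. Split the nodes into sets $K_1,K_2$ of size $s_1$ and a remainder $K_3$. Let $J$ be the adjacency matrix of a perfect matching on $s_1$ vertices, and let $\mathbf 1$ be the all-ones vector. The model of Theorem 3 is Gaussian with
$$\Sigma_x=\mathrm{diag}(I+\gamma^2\mathbf 1\mathbf 1^\top,\ I,\ I)\otimes I_m,\qquad\Delta^*=\gamma\,\mathrm{diag}(J,\ J,\ 0)\otimes I_m .\tag{14}$$
The factor on $K_1$ inflates the noise in the gradient of the loss by order $\sqrt s$. A small $\lambda$ lets this noise into the estimate, and a large $\lambda$ biases every edge in $K_2$.

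## V. Conclusions

With sub-Gaussian coordinates and no upper bound on the eigenvalues, the worst-case error at one differential edge grows as the square root of the total number of edges. The group lasso D-trace estimator attains the resulting blockwise minimax rate up to powers of $\ln(ms)$. Its worst-case Frobenius error is linear in $s$ up to such factors.

Besides the logarithmic gap, two questions remain open. For $\Lambda=\infty$, we locate the minimax Frobenius exponent only between $3/4$ and $1$. Also, Theorem 1 holds for every $n$, whereas Theorem 2 needs $n$ of order at least $s^2$.

## Appendix A: Technical Lemmas and Proof of Theorem 1

We use the notation of Sec. IV-A.

**Lemma 1.** We have $z^\top(P_y-P_x)z=z_0^2$ and $\|DT_u\|_F\le\gamma^22^{-r}/\theta_0$. $\quad\bullet$

*Proof.* By the definition of $d_h$, $f_{y,h}-f_{x,h}=z_0$. With $\bar f_h=f_{x,h}+f_{y,h}$, it follows that
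$$2(f_{y,h}f_{y,h'}-f_{x,h}f_{x,h'})=z_0(\bar f_h+\bar f_{h'}).$$
Since $r$ is odd,
$$Q_y-Q_x=z_0\Big[\bar f_1+\sum_{h=1}^{r-1}(-1)^h(\bar f_h+\bar f_{h+1})\Big]=z_0\bar f_r=2z_0f_{y,r}-z_0^2 .$$
The first claim now follows from (10).

At $z=\Phi_ug$ we have $f_{u,h}=\sqrt{v_{u,h}}\,g_h/d_h$. By (8),
$$|d_h|\ge\tfrac34\gamma2^h/\sqrt r,\qquad v_{u,h}v_{u,h+1}\le4^{h+1}/\gamma^2,\qquad v_{y,r}=1/\gamma .$$
Up to symmetry, the only nonzero entries of $T_u$ therefore satisfy
$$|[T_u]_{11}|\le\frac{2r}{\gamma^3},\qquad|[T_u]_{h,h+1}|\le\frac{2r}{\gamma^3}2^{-h}\ \ (1\le h<r),\qquad|[T_y]_{0r}|\le\frac{2r}{\gamma^3}2^{-r}.$$
So $DT_u$ has at most $3r$ nonzero entries, each of modulus at most $4r\gamma^{-3}2^{-r}$. Hence $\|DT_u\|_F\le7r^{3/2}\gamma^{-3}2^{-r}=\gamma^22^{-r}/\theta_0$. $\square$

**Lemma 2.** Let $(\rho,\Theta)$ be admissible. The distributions (12) are well defined. They satisfy (13), and they satisfy (A1) and (A2) with $B=8$ and any $\Lambda\ge N$. Let $\mathbb P_{\rho,\Theta}$ be the joint law of $n$ observations from each population. Then
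$$\mathrm{KL}(\mathbb P_{\rho,\Theta}\,\|\,\mathbb P_{\rho,0})\le\frac{n\rho}{64\cdot4^r}\,\frac{\|\Theta\|_F^2}{\theta_0^2}.\quad\bullet\tag{15}$$

*Proof.* Put $t=\|\Theta\|_F/\theta_0\le1$. By Lemma 1, $\|T_u\otimes\Theta\|\le2^r\|DT_u\|_F\|\Theta\|_F\le\gamma^2$. Thus $R_u$ exists, $\|I+R_u\|\le2$, and $R_u=-(T_u\otimes\Theta)(I+R_u)$. Admissibility gives $(I_q\otimes D_\rho)\Theta=\sqrt\rho\,\Theta$. Therefore
$$\|(D\otimes I_{qm})R_u\|_F\le2\gamma^22^{-r},\qquad\|\bar DR_u\|_F\le2\sqrt\rho\,\gamma^22^{-r}t .\tag{16}$$
Since $R_u$ is symmetric,
$$\sum_{i,j}\min(\pi_i,\pi_j)[\tilde R_u]_{ij}^2=\sum_{i,j}\max(\pi_i,\pi_j)[R_u]_{ij}^2\le2\|\bar DR_u\|_F^2\le8\rho\gamma^44^{-r}t^2 .\tag{17}$$
As $\pi_j\ge\rho4^{1-r}$, we get $\|\tilde R_u\|_F^2\le2\gamma^4\le1/4$. So $I+\tilde R_u$ is positive definite.

*Precision matrices.* From (11) and (12),
$$\mathbb Eg_ig_j=\frac{\min(\pi_i,\pi_j)}{\sqrt{\pi_i\pi_j}}[I+\tilde R_u]_{ij}=[I+R_u]_{ij}.$$
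On $K\times K$, then,
$$\Sigma_u=(U\Phi_u\otimes I)(I+R_u)(U\Phi_u\otimes I)^\top+\big((I+H_u)^{-1}\Pi\big)\otimes I .\tag{18}$$
The two terms act on complementary orthogonal subspaces. Inverting each gives
$$\Omega_u=\big(UW_uU^\top+(I+H_u)\Pi\big)\otimes I+(UP_uU^\top)\otimes\Theta .$$
Now (13) follows from Lemma 1 and $U(W_y-W_x)U^\top=HUU^\top$.

*Conditions (A1) and (A2).* Let $\varphi_{u,i}^\top$ be row $i$ of $U\Phi_u$. For the root, its only nonzero entry is $\sqrt{v_{u,0}}$, in position $0$. For a vertex of level $h$, it has entries $\mu_{u,h}\sqrt{v_{u,0}/N}$ and $\sqrt{v_{u,h}/N}$ in positions $0$ and $h$. We have $\mu_{u,h}^2v_{u,0}\le v_{u,h}$ and $v_{u,h}4^{r-h}\le\gamma^3N$. Hence
$$\|D^{-1}\varphi_{u,i}\|^2\le2\ \text{ for all }i,\qquad\|\varphi_{u,i}\|^2\le2v_{u,h}/N\ \text{ for }i\text{ of level }h.\tag{19}$$
Given $\zeta$, the vector $g$ is zero-mean Gaussian with covariance at most $\frac32\bar D^{-2}$. In the standard basis, the diagonal entries of $D_\rho^{-2}$ equal $1+(\rho^{-1}-1)/m\le2$. So, given $\zeta$, each observed coordinate is zero-mean Gaussian with variance at most $\frac32\cdot2\cdot2+2=8$. This proves (A1).

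By (18) and (19), $\|\Sigma_u^{(kk)}\|\le6$. Also $\|\Sigma_u\|\le2\|\Phi_u\|_F^2+2\le8\cdot4^r/\gamma\le N$. Finally, $\|W_u\|\le1+\gamma^2$ by (9), and $W_u\otimes I+P_u\otimes\Theta\preceq(1+\gamma^2)W_u\otimes I$. Thus $\Omega_u\preceq2I$, which proves (A2).

*Divergence.* The observation is a fixed function of $\zeta$, $\xi$ and $w_A$, where $A=\{j:\pi_j\ge\zeta\}$. Neither this function nor the law of $(\zeta,\xi)$ depends on $\Theta$. For $\Theta=0$, $w$ is standard normal. Use data processing and the inequality $a-\ln(1+a)\le a^2$ for $|a|\le1/2$. One observation then contributes at most
$$\tfrac12\mathbb E\|[\tilde R_u]_{A,A}\|_F^2=\tfrac12\sum_{i,j}\min(\pi_i,\pi_j)[\tilde R_u]_{ij}^2\le4\rho\gamma^44^{-r}t^2 ,$$
by (17). There are $2n$ observations and $8\gamma^4\le1/64$, so (15) follows. $\square$

For irrepresentability we use the following criterion. Suppose the nodes of a set $K$ are paired by $k\mapsto k'$, and $S\subseteq\{(k,k'):k\in K\}$. Put $F_u=\Sigma_u-I$, and suppose that for all nodes $i,j$,
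$$\|F_u^{(ij)}\|\le3\gamma,\qquad\sum_{k\in K}\|F_x^{(ik)}\|\,\|F_y^{(jk')}\|\le3\gamma .\tag{20}$$
Expanding $\Sigma_y^{(jk')}\otimes\Sigma_x^{(ik)}$ shows that $\|(\Gamma-I)_{\cdot,S}\|_\star\le9\gamma$, where all rows are included. A Neumann series then gives
$$\|\Gamma_{S,S}^{-1}\|_\star\le\frac1{1-9\gamma}\le2,\qquad\|\Gamma_{S^c,S}\Gamma_{S,S}^{-1}\|_\star\le\frac{9\gamma}{1-9\gamma}\le10\gamma .\tag{21}$$

**Lemma 3.** Let $q=2$, and let $(\rho,\Theta)$ be admissible with both diagonal $m\times m$ blocks of $\Theta$ equal to zero. Then (21) holds. $\quad\bullet$

*Proof.* Pair the two roots with each other, and keep the pairs within levels. By (13), $S$ has the required form. The matrix $F_u$ vanishes outside $K\times K$, so it suffices to check (20) for $i,j\in K$. Write
$$(I+H_u)^{-1}\Pi-I=\big[(I+H_u)^{-1}-I\big]-(I+H_u)^{-1}UU^\top .$$
The bracketed matrix has entries of modulus at most $2\gamma$. They are supported on the diagonal and on the pairs, and vanish at the root. The matrix $(I+H_u)^{-1}UU^\top$ has entry $1$ at the root, entries at most $2/N$ within each level, and zeros elsewhere.

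Let $k$ have level $h\ge1$, and let $i\in K$. We write $\varphi_{u,i}$ for the row belonging to the template vertex of $i$. By (18),
$$\|F_u^{(ik)}\|\le2\gamma\,\mathbf 1\{k\in\{i,i'\}\}+\frac2N+|\varphi_{u,i}^\top\varphi_{u,k}|+\|D^{-1}\varphi_{u,i}\|\,\|(D\otimes I)R_u\|\,\|\varphi_{u,k}\| .$$
The third term is at most $2\beta_hv_{u,h}/\sqrt N+v_{u,h}/N$. By (16) and (19), the fourth is at most $4\gamma^22^{-r}\sqrt{v_{u,h}/N}$. Using $v_{u,h}\ge2$ and $N^{-1/2}\le\gamma^22^{-r}$, we obtain
$$\|F_u^{(ik)}\|\le2\gamma\,\mathbf 1\{k\in\{i,i'\}\}+\frac{v_{u,h}\,a_h}{2^h\sqrt N},\qquad a_h=\gamma^2\Big(\frac2{\sqrt r}+6\cdot2^{h-r}\Big).\tag{22}$$
The last term of the bound is at most $8\gamma^3$. If only $k$ is a root, we use the symmetry of $F_u$. If $i$ and $k$ are both roots, (16), (18) and (19) give $\|F_u^{(ik)}\|\le(v_{u,0}-1)+2\gamma^2$. In all cases the first part of (20) holds.

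For the second part, the nodes $i,i',j,j'$ and the two roots contribute at most $6(3\gamma)^2$. For the other nodes use (22), the identity $v_{x,h}v_{y,h}=4^h/\gamma^2$, and the bound $\sum_ha_h^2\le104\gamma^4$. Their contribution is at most
$$\sum_{h=1}^r2N\,\frac{v_{x,h}v_{y,h}\,a_h^2}{4^hN}\le208\gamma^2 .$$
The total is at most $262\gamma^2\le3\gamma$. $\square$

*Proof of Theorem 1.* We use three standard facts [17, Ch. 2].

- *Bretagnolle-Huber.* Any test between $\mathbb P_0$ and $\mathbb P_1$ has maximum error probability at least $\frac14\exp(-\mathrm{KL}(\mathbb P_1\|\mathbb P_0))$.
- *Fano.* If $\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\le\beta$ for $i=1,\dots,M$, any test among $\mathbb P_1,\dots,\mathbb P_M$ has maximum error probability at least $1-(\beta+\ln2)/\ln M$.
- *Varshamov-Gilbert.* For $d\ge8$, there are at least $2^{d/8}$ sign vectors of length $d$ with pairwise Hamming distances at least $d/8$.

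Take $\gamma=1/100$, $q$ even, and
$$\Theta=\begin{bmatrix}0&A\\A^\top&0\end{bmatrix},\qquad A\in\mathbb R^{(qm/2)\times(qm/2)}.$$
For (i) and (ii), let $q=2$, and let $r$ be the largest odd integer with $2(1+rN)\le\nu$. It exists if $\nu_0$ is large. We have $r\le\ln\nu$, and maximality gives $\nu\le Cr4^r$. Hence
$$4^r\ge c\,\nu/\ln\nu,\qquad\theta_0\ge c(\ln\nu)^{-3/2}.\tag{23}$$
Also $|S|\le|K|\le s\le p$ and $N\le\Lambda$. Let $\mathcal F$ consist of all admissible models of this form. By (13) and Lemmas 2 and 3, it has the stated properties.

*Two hypotheses.* Take $\rho=1/m$. Compare $A=0$ with $A=\theta_0t\,bb^\top/\sqrt2$, where
$$t=\min\big\{1,\sqrt{4^rm\ln(1/\delta)/n}\big\}.$$
By (15), the divergence is at most $\ln(1/\delta)/64\le\ln(1/(4\delta))$. So every test errs with probability at least $\delta$ under one of the two models. Their graphs differ, and all nonzero blocks have Frobenius norm at least $\theta_0t/\sqrt2$. With (23), this proves (ii).

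An estimator with blockwise error below $\theta_0t/(2\sqrt2)$ identifies the model. This proves (i) when $m\le2\ln(1/\delta)$.

*Many hypotheses.* Take $\rho=1$ and $d=(qm/2)^2$, and suppose $d\ge36$. Put $t=\min\{1,\sqrt{4^rd/n}\}$. Let the entries of $A$ be $\pm\theta_0t/\sqrt{2d}$, with signs from a Varshamov-Gilbert set. Distinct matrices $A$ are at Frobenius distance at least $\theta_0t/2$. By (15), each model has divergence at most $d/64$ from $\mathbb P_{1,0}$. By Fano's inequality, any estimator $\check A$ satisfies, under one of these models,
$$\mathbb P\Big(\|\check A-A\|_F\ge\frac{\theta_0t}{4}\Big)\ge1-\frac{d/64+\ln2}{(d/8)\ln2}\ge\frac12 .\tag{24}$$
If $m>2\ln(1/\delta)$, then $m\ge6$. So (24) applies with $q=2$ and $d=m^2$, and (23) completes the proof of (i).

For (iii), let $q$ be the largest even integer not exceeding $\sqrt s$. Choose $r$ as before, with $\nu'$ in place of $\nu$. Then $|K|=q(1+rN)\le s/2$, $|S|\le qrN+q^2/2\le s$, and $N\le\Lambda$. Lemma 2 gives (A1) and (A2). Since $d\ge sm^2/16\ge36$, the bound (4) follows from (24) and from (23) with $\nu'$. $\square$

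## Appendix B: Technical Lemmas and Proof of Theorem 2

The improvement over [1] comes from bounding the gradient at $\Delta^*$ through its variance. The deterministic steps follow [1], [6], [7].

Let $\bar Y$ be the average of $n$ i.i.d. copies of a zero-mean vector $Y$ in a Euclidean space, and let $t\ge1$. We use two known inequalities.

- *Talagrand-Bousquet* [18]. Suppose $\|Y\|\le L$, $\mathbb E\|Y\|^2\le v$, and $\mathbb E\langle V,Y\rangle^2\le w$ for all unit $V$. Then $\|\bar Y\|\le C(\sqrt{v/n}+\sqrt{wt/n}+Lt/n)$ with probability at least $1-e^{-t}$.
- *Pinelis-Sakhanenko* [19]. Suppose $\mathbb E\|Y\|^j\le\frac12j!\,vL^{j-2}$ for all $j\ge2$. Then $\|\bar Y\|\le C(\sqrt{vt/n}+Lt/n)$ with probability at least $1-2e^{-t}$.

Put $\omega=\ln(ems)$.

**Lemma 4.** Let $a,b\in\mathbb R^m$ be random vectors, possibly dependent, with $\mathbb Eaa^\top\preceq\sigma^2I$. Suppose the $\psi_2$ norms of $\|a\|$ and $\|b\|$ are at most $C\sigma\sqrt{ms}$ and $C\sqrt m$. Let $\bar Z$ be the average of $n$ i.i.d. copies of $Z=ab^\top$. For $t\ge1$, with probability at least $1-3e^{-t}$,
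$$\|\bar Z-\mathbb EZ\|_F\le C\sigma\Big(\sqrt{\frac{m(m+t)\omega}{n}}+\frac{m\sqrt s\,\omega t}{n}\Big).\quad\bullet$$

*Proof.* Let $\mathcal E$ be the event that $\|a\|^2\le C'\sigma^2ms\omega$ and $\|b\|^2\le C'm\omega$. For large $C'$, $\mathbb P(\mathcal E^c)\le(ems)^{-4}$.

On $\mathcal E$ we have $\|Z\|_F\le C'\sigma m\sqrt s\,\omega$. Also $\mathbb E\|Z\|_F^2\mathbf 1_{\mathcal E}\le C'm^2\omega\sigma^2$. For $\|V\|_F=1$,
$$\mathbb E(a^\top Vb)^2\mathbf 1_{\mathcal E}\le C'm\omega\,\mathbb E\|V^\top a\|^2\le C'm\omega\sigma^2 .$$
The first inequality above gives the claimed bound for the centered average of $Z\mathbf 1_{\mathcal E}$.

The $\psi_1$ norm of $\|Z\|_F$ is at most $C\sigma m\sqrt s$. By the Cauchy-Schwarz inequality, for $j\ge2$,
$$\mathbb E\|Z\|_F^j\mathbf 1_{\mathcal E^c}\le j!\,(C\sigma m\sqrt s)^j(ems)^{-2}\le j!\,C^2\sigma^2(C\sigma m\sqrt s)^{j-2}.$$
Centering multiplies the $j$th moment by at most $2^j$. The second inequality therefore bounds the centered average of $Z\mathbf 1_{\mathcal E^c}$ by $C\sigma(\sqrt{t/n}+m\sqrt s\,t/n)$. Adding the two bounds completes the proof. $\square$

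Let $\Xi=\hat\Sigma_x\Delta^*\hat\Sigma_y-\hat\Sigma_x+\hat\Sigma_y$ be the gradient of the unpenalized loss at $\Delta^*$. Put $E_u=\hat\Sigma_u-\Sigma_u$. Since $\Sigma_x\Delta^*\Sigma_y=\Sigma_x-\Sigma_y$,
$$\Xi=\Sigma_x\Omega_yE_y-E_x\Omega_x\Sigma_y+E_x\Delta^*E_y .\tag{25}$$

**Lemma 5.** Assume (A1)–(A3) and $s\epsilon\le1$. There is $C_1\ge1$, depending only on $B$, such that with probability at least $1-p^{2-\tau}$,
$$\|\mathcal C(\Xi)\|_\infty\le C_1\sqrt\nu\,\epsilon,\qquad\max_{e,f}\|\hat\Gamma_{e,f}-\Gamma_{e,f}\|\le C_1\epsilon .\quad\bullet\tag{26}$$

*Proof.* We apply Lemma 4 a total of $4p^2$ times with $t=\tau\ln p+\ln12$. A union bound gives the stated probability. Each resulting bound is at most $C\sigma(\epsilon+\sqrt s\,\epsilon^2)\le C\sigma\epsilon$. By (A1) and the triangle inequality in $\psi_1$, the Euclidean norm of any $d$ coordinates of $x$ or $y$ has $\psi_2$ norm at most $C\sqrt d$.

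First take $a=x^{(k)}$, $b=x^{(\ell)}$ and $\sigma^2=B$, and likewise for $y$. This gives $\|\mathcal C(E_u)\|_\infty\le C\epsilon$. Since $\|\Sigma_u^{(k\ell)}\|\le B$, the second part of (26) follows.

Let $K$ be the set of nodes occurring in $S$, so $|K|\le s$. By (A2), $\|\Delta^*\|\le B$. Each block of the last term in (25) thus has Frobenius norm at most $B\|E_x^{(kK)}\|_F\|E_y^{(K\ell)}\|_F\le Cs\epsilon^2\le C\epsilon$.

Block $(k,\ell)$ of the first term in (25) is the centered average of $ab^\top$, where $b=y^{(\ell)}$ and
$$a=(\Sigma_x\Omega_yy)^{(k)}=y^{(k)}+\Sigma_x^{(kK)}\Delta^{*(KK)}y^{(K)} .$$
Positive semidefiniteness gives
$$\|\Sigma_x^{(kK)}\|^2\le\|\Sigma_x^{(kk)}\|\,\|\Sigma_x^{(KK)}\|\le B\min\{\Lambda,Bs\}\le B^2\nu .$$
Therefore
$$\mathbb Eaa^\top=(\Sigma_x\Omega_y\Sigma_x)^{(kk)}=(\Sigma_x+\Sigma_x\Delta^*\Sigma_x)^{(kk)}\preceq2B^3\nu I,$$
and $\|a\|$ has $\psi_2$ norm at most $C\sqrt{\nu ms}$. Lemma 4 applies with $\sigma^2=2B^3\nu$. The second term in (25) is handled by transposing and exchanging $x$ and $y$. $\square$

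*Proof of Theorem 2.* Set $c_1=1/(32B^2C_1)$, and work on the event (26).

(i) Suppose $L_\lambda(\Delta^*+V)\le L_\lambda(\Delta^*)$. Since $\|\mathcal C(\Xi)\|_\infty\le\lambda/2$,
$$\langle V,\hat\Gamma V\rangle+\lambda\|\mathcal C(V_{S^c})\|_1\le3\lambda\|\mathcal C(V_S)\|_1\le3\lambda\sqrt s\,\|V\|_F .\tag{27}$$
As $\hat\Gamma\succeq0$, this gives $\|\mathcal C(V)\|_1\le4\sqrt s\,\|V\|_F$. By (A2) and (26),
$$\langle V,\hat\Gamma V\rangle\ge B^{-2}\|V\|_F^2-C_1\epsilon\|\mathcal C(V)\|_1^2\ge\frac{\|V\|_F^2}{2B^2}.$$
Now (27) gives $\|V\|_F\le6B^2\sqrt s\,\lambda$. This sublevel set of $L_\lambda$ is thus compact. Hence a minimizer exists, and every minimizer obeys the bound.

(ii) We have $\|(\hat\Gamma-\Gamma)_{\cdot,S}\|_\star\le C_1s\epsilon\le\alpha/(16\kappa)$. So $\hat\Gamma_{S,S}$ is invertible, and therefore positive definite. Let $\tilde\Delta=\Delta^*+V$ be the unique minimizer of (1) among matrices supported on $S$. The gradient of the unpenalized loss at $\tilde\Delta$ is $\Gamma V+\Xi'$, where $\Xi'=\Xi+(\hat\Gamma-\Gamma)V$ satisfies
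$$\|\mathcal C(\Xi')\|_\infty\le\frac{\alpha\lambda}8+\frac{\alpha}{16\kappa}\|\mathcal C(V)\|_\infty .$$
Optimality on $S$ gives $V_S=-\Gamma_{S,S}^{-1}(\Xi'_S+\lambda Z_S)$ with $\|\mathcal C(Z_S)\|_\infty\le1$. Thus
$$\|\mathcal C(V)\|_\infty\le\tfrac98\kappa\lambda+\tfrac1{16}\|\mathcal C(V)\|_\infty .$$
It follows that $\|\mathcal C(V)\|_\infty\le2\kappa\lambda$ and $\|\mathcal C(\Xi')\|_\infty\le\alpha\lambda/4$. By (A4), each block of the gradient outside $S$ has Frobenius norm at most
$$(1-\alpha)(\lambda+\alpha\lambda/4)+\alpha\lambda/4\le(1-\alpha/2)\lambda .$$
Consequently, for every $\Delta$,
$$L_\lambda(\Delta)-L_\lambda(\tilde\Delta)\ge\tfrac12\langle\Delta-\tilde\Delta,\hat\Gamma(\Delta-\tilde\Delta)\rangle+\tfrac{\alpha\lambda}2\|\mathcal C(\Delta_{S^c})\|_1 .$$
The right side is positive unless $\Delta=\tilde\Delta$. So $\tilde\Delta$ is the unique global minimizer. Symmetrization preserves both the zero blocks outside $S$ and the blockwise error bound, which gives the claim on graph recovery. $\square$

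## Appendix C: Proof of Theorem 3

Consider the model (14). We omit the factor $I_m$ when describing its covariances. On $K_1$, the vector $\mathbf 1$ is an eigenvector of $\Omega_y$ with eigenvalue $\gamma+(1+\gamma^2s_1)^{-1}$, and $\Omega_y=I+\gamma J$ on its orthogonal complement. Hence
$$\Sigma_y=(I+\gamma J)^{-1}+\frac{\eta}{s_1}\mathbf 1\mathbf 1^\top\ \text{ on }K_1,\qquad0\le\eta\le1/\gamma .$$
On $K_2$, $\Sigma_y=(I+\gamma J)^{-1}$. For $s_1\ge\gamma^{-2}$, all blocks of $\Sigma_u-I$ have norm at most $3\gamma$. The sum in (20) is at most $\gamma^2(4\gamma+1/\gamma)\le3\gamma$. So (21) gives (A4). Conditions (A1)–(A3) follow from these block bounds and $\Omega_u\preceq(1+\gamma)I$. Also $\|\Sigma_y\|\le1/\gamma$.

Fix $m,s,p$ and let $n\to\infty$. For $n\ge mp$, the minimizer exists and is unique almost surely. With $V=\hat\Delta_\lambda-\Delta^*$, it satisfies
$$\hat\Gamma V+\Xi+\lambda Z=0,\tag{28}$$
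where $Z$ is a subgradient of $\|\mathcal C(\cdot)\|_1$ at $\hat\Delta_\lambda$. By (25) and the central limit theorem, $\sqrt n\,\Xi$ converges in law to a zero-mean Gaussian matrix $\Xi_\infty$. Also $\hat\Sigma_u\to\Sigma_u$ in probability. Put $\chi=\sqrt{m^2+\ln p}$. None of the events used below depends on $\lambda$.

*Step 1: a small error forces a small penalty.* Let $G=\mathrm{diag}(0,J,0)\otimes I_m/\sqrt m$, so $\|G\|_F^2=s_1$. Both covariances have spectrum in $[0.9,1.1]$ on $K_2$. Hence $\|\hat\Gamma G\|_F\le2\sqrt{s_1}$ with probability tending to one. By (25), the variance of $\langle G,\Xi_\infty\rangle$ is at most $Cs_1$. So $|\langle G,\Xi\rangle|<s_1/\sqrt n$ with limiting probability at least $1-C/s$.

Suppose $\|V\|_F\le\gamma/2$. For each of the $s_1$ blocks $e$ in the support of $G$, the block $\gamma I_m+V_e$ of $\hat\Delta_\lambda$ is nonzero, and
$$\langle G_e,Z_e\rangle\ge\frac{\gamma\sqrt m-\gamma/2}{\gamma\sqrt m+\gamma/2}\ge\frac13 .$$
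Taking the inner product of (28) with $G$ gives
$$\lambda\le6\|V\|_F/\sqrt{s_1}+3/\sqrt n .\tag{29}$$

*Step 2: many gradient blocks are large.* Fix $i\in K_1$. The nodes of $K_3$ are independent standard normal vectors in both populations. By (25), all entries of the blocks $\Xi_\infty^{(ij)}$, $j\in K_3$, are therefore i.i.d. $\mathcal N(0,\sigma^2)$, where
$$\sigma^2I_m=(\Sigma_x\Omega_y\Sigma_x+\Sigma_x)^{(ii)} .$$
Keeping only the contribution of the eigenvector $\mathbf 1$ gives $\sigma^2\ge\gamma(1+\gamma^2s_1)^2/s_1\ge\gamma^5s_1$.

A chi-squared variable with $m^2$ degrees of freedom exceeds $\chi^2/4$ with probability at least $cp^{-1/3}$. For $m^2\ge\ln p$, this follows from the Paley-Zygmund inequality at level $m^2/2$. Otherwise it follows from the probability that one squared standard normal exceeds $\frac12\ln p$.

Since $p\ge s^3$, the number of $j\in K_3$ with $\|\Xi_\infty^{(ij)}\|_F>\sigma\chi/2$ is binomial with mean at least $cs^2$. By Chebyshev's inequality there are universal $c_2,c_3>0$ such that, with limiting probability at least $1-C/s^2$,
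$$\#\big\{j\in K_3:\ \|\Xi^{(ij)}\|_F>2c_2\chi\sqrt{s/n}\big\}\ge c_3^2s^2 .\tag{30}$$
With probability tending to one, block row $i$ of $\hat\Sigma_x$ has spectral norm at most $\sqrt s$, and $\|\hat\Sigma_y\|\le2/\gamma$.

*Step 3: conclusion.* For large $s_0$, the events of Steps 1 and 2 hold together with lower limiting probability at least $0.9$. On these events, suppose that some $\lambda$ has $\|V\|_F<c_4s\chi/\sqrt n$, where
$$c_4=\min\{c_2/18,\ \gamma c_2c_3/2\}.$$
For large $n$, (29) applies. If $s_0\ge36/c_2^2$, it gives $\lambda\le c_2\chi\sqrt{s/n}$.

By (28) and (30), block row $i$ of $\hat\Gamma V$ then has Frobenius norm at least $c_2c_3s\chi\sqrt{s/n}$. Since $\hat\Gamma V=\hat\Sigma_xV\hat\Sigma_y$, this norm is also at most $2\sqrt s\,\|V\|_F/\gamma$. Hence $\|V\|_F\ge(\gamma c_2c_3/2)\,s\chi/\sqrt n$, a contradiction. This proves (7) with $c=c_4$. $\square$
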